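# A short proof of asymptotic normality for a parametric variance estimator in errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall (2011) showed that a correctly specified parametric variance function can be estimated at the root-$n$ rate, with a normal limit, when the regression mean is nonparametric and the covariate is measured with error. Their theorem concerns a local constant deconvolution estimator. It assumes a known, ordinary smooth error distribution, smooth curves, finite fourth moments, a nondegenerate model and a suitable deterministic bandwidth. We give a short, self-contained proof under assumptions implied by theirs. The main point is that their bandwidth condition makes every quadratic error term negligible in absolute value, so no $U$-statistic theory is needed. The same argument gives an explicit influence function and shows that, with probability tending to one, the estimator is unique in a fixed neighbourhood of the true parameter. It also shows that, under these assumptions, deleting diagonal terms has no first-order effect.

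**Keywords:** Asymptotic linearity, deconvolution, estimating equation, influence function, kernel estimation, measurement error, variance estimation.

**Short title.** Asymptotic normality of a variance estimator.

## 1 Introduction

In heteroscedastic errors-in-variables regression one observes independent copies $(W_1,Y_1),\ldots,(W_n,Y_n)$ of a pair $(W,Y)$ satisfying

$$W=X+U,\qquad Y=g(X)+\tau(X)^{1/2}\,\varepsilon. \tag{1.1}$$

Here $X$, $U$ and $\varepsilon$ are independent, $E(\varepsilon)=0$ and $E(\varepsilon^2)=1$. The density $f_U$ of $U$ is known, while the density $f$ of $X$ and the mean $g$ are not. The variance function belongs to a parametric family: $\tau=\tau_{\theta_0}$ for some $\theta_0\in\mathbb R^p$.

Delaigle and Hall (2011) estimated $\theta_0$ by solving an equation built from deconvolution kernel estimators. Their main result, Theorem 4.3, states that a solution near $\theta_0$ exists with probability tending to one, and that every such solution is root-$n$ consistent and asymptotically normal. (We use the numbering of the manuscript version of their paper.) Their proof, the only earlier one known to us, has seven steps. It expands the equation to high order in $\theta$, splits several $U$-statistics into linear and degenerate parts, finds the limit of a fourfold covariance integral, and verifies Lindeberg's condition.

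In this paper we prove the whole of that theorem without any of those calculations. A single number, the squared $L^2$ norm of the deconvolution kernel divided by $n$, controls both the diagonal terms and the integrated variances of the curve estimators. The hypotheses make this number $o(n^{-1/2})$. The Cauchy–Schwarz inequality then reduces the estimating function at $\theta_0$ to a sample mean, whose summand converges in mean square to a fixed random vector. The classical central limit theorem and the contraction mapping theorem finish the proof.

The techniques are not new, and our contribution is to show that they suffice under the original hypotheses. Linearising a functional of estimators that converge faster than $n^{-1/4}$, and replacing the linear term by its mean square limit, is the scheme of Newey (1994) and Newey and McFadden (1994, section 8). Obtaining a unique consistent root by an inverse function argument goes back at least to Foutz (1977). Deconvolution kernels and their mean and variance formulae are due to Carroll and Hall (1988), Stefanski and Carroll (1990) and, in regression, Fan and Truong (1993).

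Closely related work concerns diagonal-free estimators of $\int f^2$; see Hall and Marron (1987) and Giné and Nickl (2008) for direct data, and Butucea (2007) for contaminated data. The last two papers use $U$-statistic decompositions, which we avoid, but our Fourier treatment of the linear term follows theirs. Our influence function is a corrected score in the sense of Stefanski (1989) and Nakamura (1990). For root-$n$ theory when the mean is parametric, see Butucea and Taupin (2008) and, for tests of constant variance, Song and Yuan (2026).

Section 2 defines the estimator and rewrites its estimating function. Section 3 states the theorem and compares it with the original. The proof is in the appendix.

## 2 Parametric estimator of $\tau$

### 2.1 Estimator

Write $\phi_a(t)=\int e^{itx}a(x)\,dx$ for the Fourier transform of a function $a$, extended to $L^2$ in the usual way, and $\phi_U$ for the characteristic function of $U$. Given a kernel $K$ and a bandwidth $h>0$, put $K_h(x)=h^{-1}K(x/h)$ and define the real-valued function

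$$L_h(x)=\frac1{2\pi}\int e^{-itx}\,\frac{\phi_K(ht)}{\phi_U(t)}\,dt. \tag{2.1}$$

Dots denote derivatives with respect to $\theta$, and we abbreviate $\dot\tau_{\theta_0}$ to $\dot\tau$. For a fixed weight function $\omega$, the local constant estimator of Delaigle and Hall (2011, Example 1) solves $S(\theta)=0$, where

$$S(\theta)=\frac1{n^2}\sum_{j\ne l}\int\{Y_j^2-Y_jY_l-\tau_\theta(x)\}\,L_h(x-W_j)\,L_h(x-W_l)\,\dot\tau_\theta(x)\,\omega(x)\,dx. \tag{2.2}$$

This is the estimator treated in their Theorem 4.3.

### 2.2 Plug-in form of the estimating function

Let $m=g^2+\tau$, and put $r_0=f$, $r_1=fg$ and $r_2=fm$, so that $r_k(x)=f(x)E(Y^k\mid X=x)$. Throughout, $k$ ranges over $0,1,2$. Define

$$\widehat r_k(x)=\frac1n\sum_{j=1}^nY_j^k\,L_h(x-W_j),\qquad \Delta(x)=\frac1{n^2}\sum_{j=1}^nL_h(x-W_j)^2.$$

Since $Y_j^2-Y_jY_l$ vanishes when $j=l$, we have exactly

$$S(\theta)=\int\big\{\widehat r_0\widehat r_2-\widehat r_1^{\,2}-\tau_\theta\,(\widehat r_0^{\,2}-\Delta)\big\}\,\dot\tau_\theta\,\omega. \tag{2.3}$$

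Thus the only trace of the deleted diagonal is the nonnegative function $\Delta$, and its integral is not random:

$$\int\Delta=\lambda\equiv\frac1n\int L_h^2. \tag{2.4}$$

## 3 Theoretical properties

### 3.1 Conditions

We use $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_q$ for the norm in $L^q(\mathbb R)$. We say that a function has $s$ (locally) integrable derivatives if its derivatives of orders $0,\ldots,s-1$ are locally absolutely continuous and those of orders $1,\ldots,s$ are (locally) integrable. This covers derivatives in the classical sense, since an everywhere differentiable function with a locally integrable derivative is locally absolutely continuous (Rudin, 1987, Theorem 7.21).

**Condition C.** For some integers $\kappa,d\ge1$:

(C1) $\omega$ is nonnegative and compactly supported, and $\omega$ and $\tau\omega$ are bounded;

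(C2) $K$ is real, $\phi_K$ has compact support, $\int(1+|u|^\kappa)|K(u)|\,du<\infty$, $\int K=1$, and $\int u^jK(u)\,du=0$ for $1\le j<\kappa$;

(C3) for some $\delta_0>0$, $\tau_\theta(x)$ is twice continuously differentiable in $\theta$, with $\dot\tau_\theta(x)$ and $\ddot\tau_\theta(x)$ uniformly bounded, for $x$ in the support of $\omega$ and $\|\theta-\theta_0\|\le\delta_0$;

(C4) $r_0$, $r_1$ and $r_2$ have $\kappa$ integrable derivatives, and $f$, $g$, $fm$ and $\dot\tau\omega$ have $d$ locally integrable derivatives;

(C5) $f_U$ is bounded, and $|\phi_U(t)|\ge c\,(1+|t|)^{-\alpha}$ for all $t$, where $c>0$ and $0<\alpha<d-\frac12$;

(C6) $E(Y^4)<\infty$;

(C7) $M_0=\int f^2\,\dot\tau\dot\tau^{\mathrm T}\omega$ is nonsingular;

(C8) $h=h(n)$ is deterministic, $nh^{2\kappa}\to0$ and $nh^{2(1+2\alpha)}\to\infty$.

Condition B of Delaigle and Hall (2011) implies Condition C, with $d$ equal to their $d_2$. Boundedness of $\tau\omega$ follows from their (B1) and (B4), and (C6) follows from (B6) because $Y^4\le8\{g(X)^4+\tau(X)^2\varepsilon^4\}$. Every other requirement is contained in their assumption with the same number. We need two derivatives in $\theta$ rather than at least four, and we do not need $K$ or $U$ to be symmetric.

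### 3.2 Main result

The partial derivatives of $z_0z_2-z_1^2-\tau z_0^2$ at $(r_0,r_1,r_2)$ are

$$c_0=f(g^2-\tau)=2fg^2-fm,\qquad c_1=-2fg,\qquad c_2=f. \tag{3.1}$$

Put $a_k=c_k\dot\tau\omega$, and define the $\mathbb R^p$-valued functions $b_k$ and $\psi$ by

$$\phi_{b_k}(t)=\frac{\phi_{a_k}(t)}{\phi_U(-t)},\qquad \psi(w,y)=b_0(w)+y\,b_1(w)+y^2\,b_2(w). \tag{3.2}$$

Step 3 of the proof shows that each $b_k$ is well defined in $L^2$.

**Theorem 3.1.** *Assume model (1.1) with $\tau=\tau_{\theta_0}$, and Condition C.*

*(i) There is a fixed $\delta>0$ such that, with probability tending to one, $S(\theta)=0$ has exactly one solution $\widehat\theta$ in the ball $\|\theta-\theta_0\|\le\delta$. Moreover, $P(\|\widehat\theta-\theta_0\|\le\epsilon_n)\to1$ whenever $n^{1/2}\epsilon_n\to\infty$.*

*(ii) The vector $\psi(W,Y)$ has mean zero and a finite covariance matrix $\Sigma_1$, and*

$$n^{1/2}(\widehat\theta-\theta_0)=M_0^{-1}\,n^{-1/2}\sum_{j=1}^n\psi(W_j,Y_j)+o_p(1). \tag{3.3}$$

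*Consequently $n^{1/2}(\widehat\theta-\theta_0)$ converges in distribution to $\mathrm N(0,\Sigma)$, where $\Sigma=M_0^{-1}\Sigma_1M_0^{-1}$.*

This contains Theorem 4.3 of Delaigle and Hall (2011). They consider solutions within $\epsilon_n$ of $\theta_0$, where $n^{1/2}\epsilon_n\to\infty$ and $\epsilon_n^{d_1}h^{-(1+2\alpha)}\to0$ for an integer $d_1\ge2$. Part (i) supplies such a solution. The second constraint forces $\epsilon_n\to0$, so with probability tending to one every such solution equals $\widehat\theta$, and part (ii) applies to it.

**Remark 1.** *(Polynomial models.)* If $\tau_\theta(x)=\theta_1+\theta_2x+\cdots+\theta_px^{p-1}$, then (C3) is automatic and $S$ is affine. By (A.10) below, its Jacobian is $-M_0+o_p(1)$. Hence, with probability tending to one, $\widehat\theta$ is the only solution in $\mathbb R^p$. This gives the limit theorem for polynomial models that Delaigle and Hall state after their Theorem 4.3.

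**Remark 2.** *(Diagonal terms.)* Including the terms $j=l$ in (2.2) amounts to replacing $\Delta$ by zero in (2.3). The proof uses only $\int|\Delta|\le\lambda$, so Theorem 3.1 holds unchanged for that estimator. Section 3.3 of Delaigle and Hall (2011) describes deletion as necessary for root-$n$ consistency, but within their Condition B it is not. Deletion may matter for bandwidths smaller than (C8) allows, such as some of those admitted by Butucea (2007, Theorem 1) for estimating $\int f^2$. Neither their theorem nor ours covers such bandwidths.

**Remark 3.** *(The covariance matrix.)* In (3.2) the whole product $c_k\dot\tau\omega$ is deconvolved. Formula (A.47) in the manuscript of Delaigle and Hall leaves $\dot\tau\omega$ outside the deconvolution, and the two expressions are not equivalent. For example, take $g=0$, $\tau_\theta\equiv\theta$, $\theta_0=1$, $\phi_U(t)=(1+t^2)^{-1}$, and $X$ and $\varepsilon$ standard normal. Then

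$$\psi(W,Y)=(\varepsilon^2-1)\,\{f\omega-(f\omega)''\}(W),$$

whereas their formula gives $(\varepsilon^2-1)\,(f-f'')(W)\,\omega(X)$. Over smooth weights $0\le\omega\le1$ supported in $[-1,1]$, the variance of the latter is bounded, while that of the former is unbounded, as rapidly oscillating weights show. The statement of their theorem asserts only that $\Sigma$ exists, and is unaffected.

## 4 Conclusion

Under Condition C, the local constant estimator of $\theta_0$ is an ordinary plug-in estimator, whose first stage converges in $L^2$ faster than $n^{-1/4}$. Its existence, local uniqueness and asymptotic normality therefore follow from elementary arguments. As in the original theorem, higher-order local polynomial fits and data-driven bandwidths are not covered.

## A Appendix

### A.1 Summary

Step 1 bounds the errors of the $\widehat r_k$, Step 2 linearises $S(\theta_0)$, Step 3 treats the linear term, and Step 4 solves the equation. Beyond calculus and elementary inequalities, we use Fourier inversion, Plancherel's identity, the central limit theorem for independent and identically distributed vectors, and the contraction mapping theorem. We take $K$ to be continuous, as we may because $\phi_K$ is integrable.

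### A.2 Proof of Theorem 3.1

*Step 1: Errors of the curve estimators.*

Since $\phi_K$ is bounded and compactly supported, Plancherel's identity, (C5) and (C8) give

$$\lambda=\frac1{2\pi n}\int\left|\frac{\phi_K(ht)}{\phi_U(t)}\right|^2dt=O\big(n^{-1}h^{-(1+2\alpha)}\big)=o(n^{-1/2}). \tag{A.1}$$

Put $e_k=\widehat r_k-r_k$ and $\beta_k=E(e_k)$. By (2.1), $E\{L_h(x-U)\}=K_h(x)$. As $U$ is independent of $(X,Y)$, it follows that $\beta_k=K_h*r_k-r_k$. By Taylor's formula and (C2),

$$\beta_k(x)=\frac{(-h)^\kappa}{(\kappa-1)!}\int\!\!\int_0^1u^\kappa K(u)\,(1-s)^{\kappa-1}\,r_k^{(\kappa)}(x-shu)\,ds\,du.$$

Integrating the absolute value over $x$, and using (C4) and (C8), we obtain

$$\|\beta_k\|_1=O(h^\kappa)=o(n^{-1/2}). \tag{A.2}$$

Also, $r_k$ is bounded because its derivative is integrable, so $\|\beta_k\|_\infty\le(1+\|K\|_1)\|r_k\|_\infty=O(1)$. Finally,

$$\int\operatorname{var}\{\widehat r_k(x)\}\,dx\le\frac1n\,E\Big\{Y^{2k}\int L_h(x-W)^2\,dx\Big\}=\lambda\,E(Y^{2k}).$$

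Therefore, by (C6),

$$E\|e_k\|_2^2\le\lambda\,E(Y^{2k})+\|\beta_k\|_\infty\|\beta_k\|_1=o(n^{-1/2}). \tag{A.3}$$

*Step 2: Linearisation.*

Put $D=\widehat r_0^{\,2}-\Delta$ and $R=\widehat r_0\widehat r_2-\widehat r_1^{\,2}-\tau D$, so that (2.3) reads

$$S(\theta)=\int\{R-(\tau_\theta-\tau)D\}\,\dot\tau_\theta\,\omega. \tag{A.4}$$

Substituting $\widehat r_k=r_k+e_k$, and noting that $r_0r_2-r_1^2-\tau r_0^2=0$, gives the identities

$$R=\sum_kc_ke_k+\big(e_0e_2-e_1^2-\tau e_0^2+\tau\Delta\big),\qquad D-f^2=2fe_0+e_0^2-\Delta.$$

By (A.3) and the Cauchy–Schwarz and Markov inequalities, each product $e_ke_l$ has $L^1$ norm $o_p(n^{-1/2})$. So does $\Delta$, by (2.4) and (A.1). By (C1), (C3) and (C4), the functions $\omega$, $\tau\omega$, $c_k$ and $\dot\tau$ are bounded on the compact support of $\omega$. Hence

$$S(\theta_0)=\sum_k\int a_ke_k+o_p(n^{-1/2}). \tag{A.5}$$

Since $\int|e_k|\,\omega\le\|e_k\|_2\|\omega\|_2=o_p(1)$, the same identities give

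$$\eta\equiv\int\big(|R|+|D-f^2|\big)\,\omega=o_p(1). \tag{A.6}$$

*Step 3: The linear term.*

By (3.1), $\sum_kc_kr_k=f^2(m-g^2-\tau)=0$. The sum in (A.5) is therefore

$$\sum_k\int a_k\widehat r_k=\frac1n\sum_{j=1}^n\psi_h(W_j,Y_j),$$

where $\psi_h(w,y)=\sum_ky^k\,b_{k,h}(w)$ and $b_{k,h}(w)=\int a_k(x)L_h(x-w)\,dx$. As the $a_k$ are bounded, (A.2) gives

$$E\{\psi_h(W,Y)\}=\sum_k\int a_k\beta_k=o(n^{-1/2}). \tag{A.7}$$

We now show that $\psi_h(W,Y)\to\psi(W,Y)$ in mean square. By (3.1), (C4) and Leibniz's rule, the compactly supported function $a_k$ has $d$ integrable derivatives. Integration by parts gives $\|\phi_{a_k}(t)\|\le\text{const.}\,(1+|t|)^{-d}$. By (C5), the ratio in (3.2) is then bounded by a multiple of $(1+|t|)^{\alpha-d}$, which is square integrable. Thus $b_k$ is well defined in $L^2$.

By (2.1) and Fubini's theorem, $b_{k,h}$ has Fourier transform $\phi_K(-ht)\,\phi_{b_k}(t)$. Since $\phi_K$ is bounded and continuous with $\phi_K(0)=1$, dominated convergence yields

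$$2\pi\,\|b_{k,h}-b_k\|_2^2=\int|\phi_K(-ht)-1|^2\,\|\phi_{b_k}(t)\|^2\,dt\to0.$$

For any $b\in L^2$, conditioning on $(X,Y)$ gives

$$E\|Y^kb(W)\|^2=E\Big\{Y^{2k}\int\|b(w)\|^2f_U(w-X)\,dw\Big\}\le E(Y^{2k})\,\|f_U\|_\infty\,\|b\|_2^2. \tag{A.8}$$

Taking $b=b_k$ shows that $\psi(W,Y)$ is square integrable. Taking $b=b_{k,h}-b_k$ shows that $E\|(\psi_h-\psi)(W,Y)\|^2\to0$, as claimed.

In particular $E\{\psi(W,Y)\}=0$, by (A.7). Independence of the observations now gives

$$E\Big\|n^{-1/2}\sum_{j=1}^n(\psi_h-\psi)(W_j,Y_j)\Big\|^2\le E\|(\psi_h-\psi)(W,Y)\|^2+n\,\|E\psi_h(W,Y)\|^2\to0.$$

Combining this with (A.5) and the central limit theorem, we conclude that

$$n^{1/2}S(\theta_0)=n^{-1/2}\sum_{j=1}^n\psi(W_j,Y_j)+o_p(1)\ \xrightarrow{\ d\ }\ \mathrm N(0,\Sigma_1). \tag{A.9}$$

*Step 4: Existence, uniqueness and expansion of the solution.*

The solutions of $S(\theta)=0$ are the fixed points of $T(\theta)=\theta+M_0^{-1}S(\theta)$. Let $\|\theta-\theta_0\|\le\delta_0$, and put $G_\theta=\dot\tau_\theta\dot\tau_\theta^{\mathrm T}+(\tau_\theta-\tau)\ddot\tau_\theta$. By (C3), uniformly on the support of $\omega$, the matrix $G_\theta$ is bounded and $\|G_\theta-\dot\tau\dot\tau^{\mathrm T}\|\le\text{const.}\,\|\theta-\theta_0\|$. Since $R\omega$ and $D\omega$ are integrable, (C3) also allows us to differentiate (A.4) under the integral sign, obtaining

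$$M_0+\dot S(\theta)=\int\big\{R\,\ddot\tau_\theta-(D-f^2)\,G_\theta-f^2\,(G_\theta-\dot\tau\dot\tau^{\mathrm T})\big\}\,\omega.$$

Hence there is a nonrandom constant $C>0$, not depending on $n$ or $\theta$, such that

$$\|\dot T(\theta)\|=\big\|M_0^{-1}\{M_0+\dot S(\theta)\}\big\|\le C\,\big(\eta+\|\theta-\theta_0\|\big). \tag{A.10}$$

Put $\delta=\min\{\delta_0,1/(4C)\}$ and $V=M_0^{-1}S(\theta_0)=T(\theta_0)-\theta_0$. By (A.6) and (A.9), the event $\{\eta\le\delta,\ \|V\|\le\delta/2\}$ has probability tending to one. On that event, (A.10) shows that $T$ has Lipschitz constant at most $\frac12$ on the closed ball $\|\theta-\theta_0\|\le\delta$, and so, for $\theta$ in the ball,

$$\|T(\theta)-\theta_0\|\le\tfrac12\|\theta-\theta_0\|+\|V\|\le\delta. \tag{A.11}$$

Thus $T$ is a contraction of the ball into itself, and has exactly one fixed point $\widehat\theta$ there. Taking $\theta=\widehat\theta$ in (A.11) gives $\|\widehat\theta-\theta_0\|\le2\|V\|=O_p(n^{-1/2})$, which proves part (i).

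Finally, applying (A.10) along the segment from $\theta_0$ to $\widehat\theta$, we find that

$$\|\widehat\theta-\theta_0-V\|=\|T(\widehat\theta)-T(\theta_0)\|\le C\big(\eta+\|\widehat\theta-\theta_0\|\big)\,\|\widehat\theta-\theta_0\|=o_p(n^{-1/2}).$$

Together with (A.9), this proves (3.3) and part (ii). ∎
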